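\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{exa}{Example}
\numberwithin{equation}{section}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\cH}{\mathcal H}
\newcommand{\bX}{\mathbf X}
\newcommand{\bS}{\mathbb S}
\newcommand{\bT}{\mathbb T}
\newcommand{\bO}{\mathbb O}
\newcommand{\bV}{\mathbb V}
\newcommand{\bG}{\mathbb G}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\nd}{\mathrm{nd}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\begin{center}
{\bf\Large Functional Causal Discovery via\\[4pt] Conditional Markov Ordering}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
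\end{center}

\begin{abstract}
We show that a causal directed acyclic graph (DAG) among random curves can be identified without additive noise, a parametric error law, an ordering of variances, faithfulness or time precedence. Our conditions are qualitative. The model has a positive density, each curve is a non-degenerate Markov process of any order given its parents, and parents act cumulatively, for instance through integrals of their paths. If no variable is hidden, a node is then a sink exactly when its curve is Markov given all the others. This covers linear Gaussian models with unrelated error variances. A second theorem allows hidden variables and asks instead that the log-densities be cumulative in the response, with an integrability condition. A curve is then Markov given a set of non-descendants exactly when the set contains all its parents. Thus the absence of hidden ancestors can be read off one observational distribution, together with the graph on the nodes that have none. Kernel versions of both criteria are consistent from densely observed curves. For additive models with first-order Markov error covariances and smooth effects, we give a finite-sample guarantee on a fixed grid. In a linear Gaussian class with $p$ nodes, bounded in-degree and edge strength $\tau\ge1/p$, the minimax sample size is of order $\tau^{-10}\log p$.
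\end{abstract}

\section{Introduction}\label{sc_in}

When the variables of a study are curves, such as brain signals, spectra or expression profiles, one would like to learn from observational data which curves drive which. A joint distribution factorizes in every order, so some assumption is unavoidable. The question is whether it has to concern the form of the regression functions, the family of the error distributions or the size of the errors.

For scalar variables, conditional independence and faithfulness determine only an equivalence class. The standard ways to go further posit additive noise, together with non-Gaussianity \citep{Shimizu2006}, non-linearity \citep{Peters2014b} or a restriction on variances \citep{Peters2014,Park2020}; see \citet{Ni2026} for a review. Restrictions on variances can be created or destroyed by a change of units \citep{Reisach2021}.

Each of these approaches has a functional counterpart. \citet{Lee2024} recover the equivalence class. \citet{Lee2022} use non-linear effects with Gaussian errors, and \citet{Zhou2023}, \citet{Roy2023} and \citet{Yang2024} use linear effects with non-Gaussian errors. Our starting point is \citet{LiTan2026}, who ask for identifiability free of such choices. They order the nodes by the norms of conditional covariance operators. Their result still needs additive noise, causal sufficiency and an inequality between the norms at different nodes, which fails once an effect is multiplied by a small enough constant.

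Our first contribution is an identifiability theorem that compares no two nodes. It uses the dependence \emph{within} each curve. Suppose that all nodes are observed, the joint density is positive, and each curve is a non-degenerate Markov process given its parents. Suppose also that parents act cumulatively, in a sense that covers continuous functions of integrals of their paths. We prove that conditioning on all other curves preserves the Markov property at the sinks and destroys it at every other node, with no exceptional parameter values. The whole DAG is therefore identifiable.

Our second contribution concerns hidden variables. If the log-density of each mechanism is cumulative in the response and suitably integrable, then omitting any parent also destroys the Markov property. A forward search therefore finds exactly the nodes without hidden ancestors, the graph on them, and the effects of intervening on them. Within this class, causal sufficiency need not be assumed.

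On the statistical side, we prove consistency of kernel estimators for a fixed number of densely observed curves. For additive models with first-order Markov error covariances and smooth effects, we give a finite-sample bound for curves observed on a grid. It allows the number of nodes to diverge and is minimax optimal in a linear Gaussian subclass. Discretization and a diverging number of nodes are the two theoretical issues that \citet{LiTan2026} leave open for their procedure.

The closest earlier idea is due to \citet{Wahl2023}. They orient the arrow between two random vectors by observing that conditioning on the effect tends to create dependence within the cause, whereas conditioning on the cause tends to remove dependence within the effect. Their guarantee assumes faithfulness to a DAG on the coordinates, and assumes that one of these changes occurs. For errors that form a Markov field they argue heuristically. We prove that, for curves satisfying our conditions, the change must occur. The idea that independence among many causes speaks against confounding appears in \citet{Wang2019}, and \citet{Karlsson2023} detect confounding from several environments. \citet{Waghmare2023} and \citet{Naepels2026} study Markov structure within a single curve. Our proof joins the cut-and-paste identity of communication complexity \citep{BarYossef2004} to the rapidly alternating sequences of the calculus of variations \citep{Dacorogna2008}.

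Section~\ref{sc_model} gives the model and the two identifiability theorems. Section~\ref{sc_cov} turns them into conditional covariance criteria. Sections~\ref{sc_theo} and~\ref{sc_grid} contain the asymptotic and finite-sample theory, and Section~\ref{sc_dis} discusses limitations. All proofs are in the Supplementary Material below.

\section{Functional DAG Model and Its Identifiability}\label{sc_model}

\subsection{Model and Notations}

Let $\bG=(\bV,\mathbb E)$ be a finite DAG. We write $\pa(i)$, $\mathrm{an}(i)$ and $\mathrm{de}(i)$ for the parents, ancestors and descendants of $i$, and $\nd(i)=\bV\setminus(\{i\}\cup\mathrm{de}(i))$. A sink is a node without children. A set is ancestral if it contains the ancestors of its members. The $p$ nodes in $\bO\subseteq\bV$ are observed and take values in $\cH=L^2([0,1])$. Any other nodes are hidden and take values in arbitrary standard Borel spaces. Probability measures carry the total variation metric.

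\begin{defi}[Functional DAG model]\label{def_model}
The vector $\bX=(X_i)_{i\in\bV}$ follows a functional DAG model on $\bG$ if its law is
\[
\prod_{i\in\bV}P_i(dx_i\mid x_{\pa(i)}),\qquad P_i(dx\mid z)=f_i(x\mid z)\,\nu_i(dx),
\]
where $\nu_i$ is a probability measure and $f_i$ is a measurable density with values in $(0,\infty)$. For $j\in\pa(i)$, the function $f_i(x_i\mid x_{\pa(i)})$ is not $\bigotimes_k\nu_k$-almost everywhere equal to a function free of $x_j$.
\end{defi}

We call $P_i$ the mechanism of node $i$. The last sentence of the definition says only that no edge is idle, so effects along different paths may cancel. The joint law is equivalent to $\bigotimes_k\nu_k$, and $f_i$ is the conditional density of $X_i$ given any set of non-descendants containing $\pa(i)$. Hence, whenever $\bS\cup\pa(i)\subseteq\bS'\subseteq\nd(i)$,
\begin{equation}\label{eq_min}
X_i\ci\bX_{\bS'}\mid\bX_\bS\quad\Longleftrightarrow\quad\pa(i)\subseteq\bS .
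\end{equation}

A \emph{window pair} consists of two disjoint nonempty sets $A,B\subset(0,1)$, each a finite union of closed intervals with distinct rational endpoints. We put $C=[0,1]\setminus(A\cup B)$ and $x^A=x1_A$, and we regard $L^2(A)$ as a subspace of $\cH$.

\begin{defi}\label{def_markov}
A random curve $X$ is \emph{Markov given $Y$} if $X^A\ci X^B\mid(X^C,Y)$ for every window pair. It is \emph{Markov} if this holds for constant $Y$. It is \emph{non-degenerate} if, for every window pair, the conditional law of $X^{A\cup B}$ given $X^C$ almost surely has support $L^2(A\cup B)$. An operator $K$ is a \emph{Markov covariance} if $\mathcal N(0,K)$ is Markov and non-degenerate.
\end{defi}

Throughout, the word Markov refers to the argument of a curve and not to the graph. Since we condition on whole intervals, the order of the Markov process is unrestricted.

A sequence of Borel sets $E_m\subseteq[0,1]$ is \emph{balanced} if $|E_m\cap I|\to|I|/2$ for every interval $I\subseteq[0,1]$. Approximation by step functions then gives $\int_{E_m}\varphi\to\frac12\int_0^1\varphi$ for every integrable $\varphi$.

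\begin{defi}\label{def_cum}
A map $F$ from $\cH$ to a metric space is \emph{cumulative} if it is continuous and $F\{x+(x'-x)1_{E_m}\}$ converges for all $x,x'\in\cH$ and every balanced sequence $(E_m)$.
\end{defi}

In words, the output settles down when the input alternates ever faster between two curves. Interlacing two balanced sequences shows that the limit does not depend on the sequence. Compact linear operators are cumulative, because $(x'-x)1_{E_m}$ converges weakly. So is $x\mapsto\int\varphi\{t,x(t)\}\,dt$, if $\varphi$ is measurable, continuous in its second argument, and satisfies $|\varphi(t,y)|\le a(t)+cy^2$ with $a$ integrable. So is any continuous function of finitely many cumulative maps.

\subsection{Identifiability via the Conditional Markov Property}

\begin{ass}\label{ass1}
For every $i\in\bO$ and every $z$, the law $P_i(\cdot\mid z)$ is Markov and non-degenerate.
\end{ass}

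\begin{ass}\label{ass2}
For every $i$ and $j\in\pa(i)$, and all fixed values of the other parents, the map $x_j\mapsto P_i(\cdot\mid x_{\pa(i)})$ is cumulative.
\end{ass}

\begin{theo}\label{th1}
Consider a functional DAG model without hidden nodes that satisfies Assumptions~\ref{ass1} and~\ref{ass2}. For every ancestral set $\bS$ and every $i\in\bS$,
\[
X_i\text{ is Markov given }\bX_{\bS\setminus\{i\}}\quad\Longleftrightarrow\quad i\text{ has no child in }\bS .
\]
Consequently, two such models with the same distribution have the same DAG.
\end{theo}

The proof is in Section~\ref{sA}. To see the idea, take $X\to Y$, and let $Q_x$ be the law of $Y$ given $X=x$. If two windows of $X$ are independent both before and after $Y$ is observed, the likelihood factorizes over them. For the Hellinger affinity $\rho(P,Q)=\int\sqrt{dP\,dQ}$, this forces
\begin{equation}\label{eq_cross}
\rho(Q_x,Q_{x+u+v})=\rho(Q_{x+u},Q_{x+v}),\qquad x\in\cH,\ u\in L^2(A),\ v\in L^2(B).
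\end{equation}
So two inputs remain equally distinguishable through $Y$ after they swap segments. Swapping every other segment of a fine partition produces two inputs that a cumulative mechanism can barely tell apart. The original inputs were therefore indistinguishable, and there is no edge.

\begin{rem}
Assumptions~\ref{ass1} and~\ref{ass2} are preserved when any curve is multiplied by a positive continuous function or run backwards. In contrast, condition (2.2) of \citet{LiTan2026} can be broken by rescaling in every model that has an edge. The two sets of conditions are not nested, since theirs does not restrict dependence within an error curve.
\end{rem}

\begin{prop}\label{pr_ex}
The following laws are Markov and non-degenerate.
\begin{enumerate}
\item[(a)] The law of a solution of $dX^{(k-1)}=b(t,X,\dots,X^{(k-1)})\,dt+\sigma(t)\,dW$, for any $k\ge1$. Here $W$ is a Brownian motion independent of the initial state, $\sigma>0$ is continuous, and $b$ is continuous and uniformly Lipschitz in the state.
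\item[(b)] The Brownian bridge, and the Gaussian law with covariance $v(t)v(u)r(t\wedge u)$, where $v>0$ is continuous and $r\ge0$ is continuous and strictly increasing.
\item[(c)] Any law with a positive density proportional to $\exp[\int\varphi\{t,x(t)\}\,dt]$ with respect to a Markov and non-degenerate law.
\end{enumerate}
\end{prop}

Part (a) includes integrated Brownian motions and Mat\'ern processes of half-integer order, so the curves can have any finite smoothness.

\begin{exa}[Gaussian errors]\label{ex1}
Let $X_i=h_i(\bX_{\pa(i)})+\epsilon_i$, with independent errors $\epsilon_i\sim\mathcal N(0,K_i)$ and unknown Markov covariances $K_i$. Let $\cH_i$ be the Cameron--Martin space of $K_i$. For $h\in\cH_i$, the laws $\mathcal N(h,K_i)$ are equivalent and depend continuously on $h$. Hence Theorem~\ref{th1} applies if $h_i$ is a measurable map into $\cH_i$ that is cumulative in each parent.

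For stationary Ornstein--Uhlenbeck errors, $\cH_i$ is the Sobolev space $H^1$. The linear Gaussian model
\[
X_i(t)=\sum_{j\in\pa(i)}\int_0^1\beta_{ij}(t,u)X_j(u)\,du+\epsilon_i(t)
\]
is thus identifiable, whatever the variances and rates of these errors, provided that $\beta_{ij}$ and $\partial_t\beta_{ij}$ are square integrable. The mixed model of \citet{LiTan2026} with a Gaussian nested kernel $\kappa$ is also covered when its coefficient operators map compactly into $\cH_i$. Indeed, along the sequences $x_m$ of Definition~\ref{def_cum}, the unit vectors $\kappa(\cdot,x_m)$ converge pointwise and hence weakly.
\end{exa}

\begin{exa}[Non-additive noise]
Let
\[
dX_i(t)=b_i\{t,X_i(t),\theta_i(\bX_{\pa(i)})\}\,dt+\sigma_i(t)\,dW_i(t),
\]
with independent Brownian motions and initial values. Let $\sigma_i>0$ be continuous, and let $b_i$ be continuous and uniformly Lipschitz in its last two arguments. Let $\theta_i$ be measurable, vector-valued and cumulative in each parent. By Girsanov's theorem, the laws at two values $\theta,\theta'$ are equivalent, with Kullback--Leibler divergence $O(|\theta-\theta'|^2)$. By Pinsker's inequality, Theorem~\ref{th1} applies.
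\end{exa}

Long memory can be allowed if parents act through analytic filters. Say that $X$ has \emph{memory at most $\ell$ given $Y$} if $X^A\ci X^B\mid(X^C,Y)$ for all window pairs at distance greater than $\ell$.

\begin{prop}\label{pr_long}
Fix $\ell<1$, and consider a functional DAG model without hidden nodes in which every $P_i(\cdot\mid z)$ is non-degenerate with memory at most $\ell$. For each $j$, let $T_j$ be a bounded operator from $\cH$ to a Hilbert space such that no nonzero function in the range of $T_j^*$ vanishes on an interval. Suppose that each mechanism is continuous in each parent $x_j$ for the seminorm $\|T_jx_j\|$. Then the conclusions of Theorem~\ref{th1} hold with ``is Markov'' replaced by ``has memory at most $\ell$''.
\end{prop}

For example, $T_jx$ may consist of finitely many Fourier coefficients of $x$. Since the class grows with $\ell$, identifiability does not require $\ell$ to be known.

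\subsection{Identifiability with Hidden Variables}

We now impose cumulativity in the response. The mechanisms need only be measurable in the parents, and the hidden nodes need only satisfy Definition~\ref{def_model}.

\begin{ass}\label{ass3}
For every $i\in\bO$ and every $z$, the real function $x\mapsto\log f_i(x\mid z)$ is cumulative. Moreover, $E\sup_{\|x\|\le r}f_i(x\mid\bX_{\pa(i)})<\infty$ for all $r>0$.
\end{ass}

\begin{exa}\label{ex3}
Assumptions~\ref{ass1} and~\ref{ass3} hold for $f_i(x\mid z)\propto\exp[\int\varphi_i\{t,x(t),z\}\,dt]$, if $\nu_i$ is Markov and non-degenerate and $\varphi_i$ is bounded, measurable and continuous in its second argument. They also hold for $X_i=K_ig_i(\bX_{\pa(i)})+\epsilon_i$, with errors as in Example~\ref{ex1}, if $g_i$ is a measurable map into $\cH$ and $\|g_i(\bX_{\pa(i)})\|$ has all exponential moments. In that case $\log f_i(x\mid z)=\langle g_i(z),x\rangle-\langle g_i(z),K_ig_i(z)\rangle/2$.
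\end{exa}

Let $\bO^*=\{i\in\bO:\mathrm{an}(i)\subseteq\bO\}$ be the set of observed nodes without hidden ancestors, and let $\bG^*$ be the subgraph induced on it.

\begin{theo}\label{th2}
Consider a functional DAG model, possibly with hidden nodes, that satisfies Assumptions~\ref{ass1} and~\ref{ass3}. For every $i\in\bO$ and $\bS\subseteq\nd(i)$,
\[
X_i\text{ is Markov given }\bX_\bS\quad\Longleftrightarrow\quad\pa(i)\subseteq\bS .
\]
Consequently, within this class the law of $\bX_\bO$ determines $\bO^*$ and $\bG^*$. For each $\mathbb I\subseteq\bO^*$ and almost every $x_{\mathbb I}$, it also determines the law of $\bX_\bO$ under the intervention $\mathrm{do}(\bX_{\mathbb I}=x_{\mathbb I})$.
\end{theo}

The proof of the equivalence uses the two assumptions at node $i$ only. So if a functional treatment satisfies them and is Markov given some pre-treatment covariates, then these covariates include all its direct causes. They are thus a valid adjustment set for any outcome. The next result marks the limits of both theorems.

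\begin{prop}\label{pr_sharp}
The identifiability in Theorem~\ref{th1} fails, already for two linear Gaussian nodes, if
\begin{enumerate}
\item[(a)] the Markov covariances may be perturbed by arbitrarily small operators of rank one; or
\item[(b)] non-degeneracy is dropped; or
\item[(c)] ``cumulative'' is weakened to ``continuous''.
\end{enumerate}
In Theorem~\ref{th2}, neither the presence nor the direction of an edge between two nodes of $\bO\setminus\bO^*$ is identifiable in general.
\end{prop}

\section{Conditional Covariance Criteria}\label{sc_cov}

\subsection{Additive Noise Models}

Under additive noise, second moments suffice and the density in Definition~\ref{def_model} is not needed. Suppose that
\begin{equation}\label{eq_anm}
X_i=\mu_i+K_ig_i(\bX_{\pa(i)})+\epsilon_i,\qquad i\in\bO,
\end{equation}
where $E\|g_i(\bX_{\pa(i)})\|^2<\infty$, and $\epsilon_i$ is centered, independent of $\bX_{\nd(i)}$, and has covariance $K_i$. The factor $K_i$ is a smoothness condition on the effect, including boundary conditions. As in \citet{LiTan2026}, let $\Gamma_{X_iX_i\mid\bX_\bS}$ be the covariance operator of $X_i-E(X_i\mid\bX_\bS)$.

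\begin{prop}\label{pr_cov}
In \eqref{eq_anm}, let $K_i$ be a Markov covariance, the law of $\epsilon_i$ being otherwise arbitrary. Suppose that there is no parent $j$ for which $g_i(\bX_{\pa(i)})$ is almost surely a function of $\bX_{\nd(i)\setminus\{j\}}$. Then, for $\bS\subseteq\nd(i)$, the operator $\Gamma_{X_iX_i\mid\bX_\bS}$ is a Markov covariance if and only if $\pa(i)\subseteq\bS$.
\end{prop}

Thus the operators that \citet{LiTan2026} rank by size reveal the ordering through their shape, even when their sizes are misleading.

\subsection{Estimation}\label{sc_est}

For general mechanisms we use the conditional covariance criterion of \citet{Fukumizu2004}. On any separable Hilbert space, let $\kappa(u,u')=\exp(-\|u-u'\|^2)$ and $\Phi(u)=\kappa(\cdot,u)$. Define
\[
\mathcal R(U\mid Z)=E\|\Phi(U)-E\{\Phi(U)\mid Z\}\|^2,\qquad
\mathcal I(U;V\mid Z)=\mathcal R(U\mid Z)-\mathcal R(U\mid V,Z).
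\]
Divide $[0,1]$ into $2m$ equal closed intervals, and shrink each about its center by the factor $m/(m+1)$. Let $A_m$ and $B_m$ be the unions of the odd and the even intervals, and let $C_m$ be the remainder. We call these window pairs the \emph{combs}. Both $(A_m)$ and $(B_m)$ are balanced, and $|C_m|\to0$. Our score is
\[
\Delta(i\mid\bS)=\sum_{m\ge1}2^{-m}\,\mathcal I\bigl(X_i^{A_m};X_i^{B_m}\mid X_i^{C_m},\bX_\bS\bigr).
\]

Let $(X_{ik})_{i\in\bO}$, $k=1,\dots,n$, be independent copies of $\bX_\bO$. We have access to reconstructions $\tilde X_{ik}$, obtained for instance by smoothing noisy discrete measurements, with $E\|\tilde X_{ik}-X_{ik}\|\le\delta_n$. Write $E_n$ for the sample mean and $G_U,G_Z$ for the Gram matrices of the reconstructions. For a ridge parameter $\gamma>0$, put
\begin{align*}
\hat{\mathcal R}(U\mid Z)&=\min_F\bigl\{E_n\|\Phi(\tilde U)-F\Phi(\tilde Z)\|^2+\gamma\|F\|_\HS^2\bigr\}\\
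&=\gamma\operatorname{tr}\{G_U(G_Z+n\gamma I)^{-1}\},
\end{align*}
where $F$ ranges over Hilbert--Schmidt operators. This gives $\hat{\mathcal I}$, and it gives $\hat\Delta$ on summing over $m\le\log n$.

The \emph{backward search} starts from $\bS=\bO$. It repeatedly removes a minimizer of $\hat\Delta(i\mid\bS\setminus\{i\})$ and places it last among the remaining nodes. The \emph{forward search} starts from $\bS=\emptyset$. It appends a minimizer of $\hat\Delta(i\mid\bS)$ over $i\in\bO\setminus\bS$ for as long as the minimum is at most a threshold $\lambda$. After either search, a predecessor $j$ of $i$ is declared a parent if $\hat{\mathcal I}(X_i;X_j\mid\bX_\bT)>\lambda$, where $\bT$ consists of the other predecessors of $i$.

\section{Asymptotic Theory}\label{sc_theo}

In this section the model is fixed. No eigenvalue gaps, decay rates or regression models are assumed.

\begin{theo}\label{th3}
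Suppose that $\gamma\to0$ and $(n^{-1/2}+\delta_n)/\gamma\to0$. There is a constant $\lambda_0>0$, depending on the distribution, such that the following statements hold with probability tending to one for every fixed $\lambda\in(0,\lambda_0)$.
\begin{enumerate}
\item[(a)] Under the conditions of Theorem~\ref{th1}, the backward search returns a topological ordering, and the estimated graph is $\bG$.
\item[(b)] Under the conditions of Theorem~\ref{th2}, the forward search stops at $\bO^*$, and the estimated graph is $\bG^*$.
\end{enumerate}
\end{theo}

The ordering in (a) does not involve $\lambda$. The proof is in Section~\ref{sB}.

\section{Finite-Sample Recovery from Discrete Data}\label{sc_grid}

The identifiability proofs use arbitrarily fine windows. We now show that, for first-order Markov error covariances, an edge of a given strength is visible at a finite resolution. The curves are defined pointwise and observed without error at $1/q,2/q,\dots,1$. We specialize \eqref{eq_anm} to
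\begin{equation}\label{eq_gm}
X_i(t)=\mu_i(t)+v_i(t)\Big\{\int_0^1r_i(t\wedge u)g_i(u)\,du+e_i(t)\Big\},\qquad i\in\bO .
\end{equation}
Here $g_i(u)$ is a function of $\bX_{\pa(i)}$, and $e_i$ is centered and independent of $\bX_{\nd(i)}$, with covariance $r_i(t\wedge u)$. The functions $\mu_i$, $r_i$ and $v_i>0$ are unknown, and hidden nodes are allowed. Each observed node supplies a feature vector $Z_j\in\mathbb R^d$, which is a fixed and possibly non-linear function of its grid values.

\begin{ass}\label{ass4}
There are constants $M\ge7$, $s\ge1$, $\tau\in(0,1/2]$ and $\alpha\ge0$ such that, for all $i\in\bO$ and $t,u\in[0,1]$:
\begin{enumerate}
\item[(a)] $|\pa(i)|\le s$, and $r_i$ is continuously differentiable with $0\le r_i\le M$ and $M^{-1}\le r_i'\le M$;
\item[(b)] $\mathrm{sd}\{g_i(t)\}\le M$ and $\mathrm{sd}\{g_i(t)-g_i(u)\}\le M|t-u|$;
\item[(c)] $\max_tE\,\mathrm{var}\{g_i(t)\mid\bX_{\nd(i)\setminus\{j\}}\}\ge\tau^2$ for every $j\in\pa(i)$;
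\item[(d)] if $\pa(i)\subseteq\bO$, then $g_i(t)$ is within root mean square distance $\alpha$ of an affine function of $\mathbf Z_{\pa(i)}$;
\item[(e)] every linear combination $\xi$ of three grid values of $X_i$ and the features of at most $s$ nodes has sub-Gaussian norm $\|\xi-E\xi\|_{\psi_2}\le M\,\mathrm{sd}(\xi)$.
\end{enumerate}
\end{ass}

Part (d) concerns the true parents only. Regressions on other sets may be misspecified. Define
\[
D(i\mid\bT)=\max_{t_1<t_2<t_3}\bigl|\mathrm{pcor}\{X_i(t_1),X_i(t_3)\mid X_i(t_2),\mathbf Z_\bT\}\bigr|,
\]
where the maximum is over grid points and pcor is the linear partial correlation. Let $\hat D$ be its sample version.

The \emph{grid search} starts from $\bS=\emptyset$. Among the pairs $(i,\bT)$ with $i\in\bO\setminus\bS$, $\bT\subseteq\bS$, $|\bT|\le s$ and $\hat D(i\mid\bT)\le\lambda$, it selects one with $|\bT|$ smallest. It adds $i$ to $\bS$ with parent set $\bT$, and it stops when no such pair remains.

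\begin{theo}\label{th4}
Under \eqref{eq_gm} and Assumption~\ref{ass4}, there are constants $c,C>0$, depending only on $M$, with the following property. Let $\lambda=c\tau^5$, $q\ge C/\tau$, $\alpha^2\le\tau^5/C$ and $\eta\in(0,1)$. If
\[
n\ge C\tau^{-10}\{sd+s\log p+\log(q/\eta)\},
\]
then the grid search returns $\bO^*$ and $\bG^*$ with probability at least $1-\eta$. If the grid values and features are jointly Gaussian, it suffices that
\[
n\ge sd+1+C\tau^{-10}\{s\log p+\log(q/\eta)\}.
\]
\end{theo}

The exponent of $\tau$ cannot be improved. Let $\mathcal L(p,s,M,\tau)$ consist of the models \eqref{eq_gm} without hidden nodes that satisfy Assumption~\ref{ass4}(a)--(c) and have $\mu_i=0$, $v_i=1$, Gaussian errors, and
\[
g_i(t)=\sum_{j\in\pa(i)}\langle\beta_{ij}(t,\cdot),X_j\rangle,\qquad\sup_t\|\beta_{ij}(t,\cdot)\|\le M .
\]

\begin{cor}\label{cor1}
There are constants $c,C>0$, depending only on $(M,s)$, such that the following hold.
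\begin{enumerate}
\item[(a)] With a grid of size $q\le C\tau^{-5}$ and $n\ge C\tau^{-10}\log\{p/(\tau\eta)\}$, the grid search recovers the DAG with probability at least $1-\eta$, uniformly over $\mathcal L(p,s,M,\tau)$.
\item[(b)] If $p\ge16$ and $n\le c\tau^{-10}\log p$, every estimator of the DAG errs with probability at least $1/2$ for some model in $\mathcal L(p,s,M,\tau)$, even if it observes the entire curves.
\end{enumerate}
\end{cor}

For fixed $\eta$ and $\tau\ge1/p$, the two bounds agree up to constants. The proofs are in Section~\ref{sC}.

\section{Discussion}\label{sc_dis}

Under our conditions, the dependence within each curve determines the causal ordering. Conditioning on the other curves when they include a child destroys the Markov property, and so does omitting a parent. The first fact identifies the DAG, and the second detects hidden causes.

The conditions have real content. Non-degeneracy excludes finite-rank and analytic curves. Positivity and cumulativity exclude concurrent effects such as $X_2(t)=X_1(t)+\epsilon_2(t)$. A subject-level random effect that satisfies Assumption~\ref{ass3} counts as a hidden parent, and it stops the forward search even if it confounds nothing. Theorem~\ref{th3} is pointwise, and the thresholds in Theorems~\ref{th3} and~\ref{th4} depend on the signal strength. Data-driven thresholds and a numerical study remain to be developed.

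\appendix
\section*{Supplementary Material}

\section{Proofs of Theorems~\ref{th1} and~\ref{th2}}\label{sA}

All spaces are standard Borel, and there are countably many window pairs. Hence $X$ is Markov given $(Y,Z)$ if and only if, for almost every $z$, it is Markov given $Y$ under the conditional law given $Z=z$. In both theorems, the proof of the implication from left to right will use conditional independence for the combs only.

\begin{lem}\label{l1}
A non-degenerate law has support $\cH$, and every law equivalent to it is non-degenerate.
\end{lem}

\begin{proof}
Fix $x\in\cH$ and $a>0$. For large $m$ we have $\|x^{C_m}\|<a$ and $P(\|X^{C_m}\|<a)>0$. Given $X^{C_m}$, the event $\|(X-x)^{A_m\cup B_m}\|<a$ almost surely has positive probability. Thus $P(\|X-x\|<3a)>0$. For the second claim, equivalent laws have almost surely equivalent conditional laws given $X^C$.
\end{proof}

\begin{lem}\label{l2}
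Let $X$ be non-degenerate. Let the law of $Y$ given $X=x$ be $Q_x(dy)=f(y\mid x)\nu(dy)$, where $\nu$ is a probability measure, $f$ is measurable with values in $(0,\infty)$, and $x\mapsto Q_x$ is continuous.
\begin{enumerate}
\item[(a)] If a window pair satisfies both $X^A\ci X^B\mid X^C$ and $X^A\ci X^B\mid(X^C,Y)$, then \eqref{eq_cross} holds for it.
\item[(b)] If both relations hold for all combs and $x\mapsto Q_x$ is cumulative, then $Q_x$ does not depend on $x$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\pi$ be the law of $X^C$. Given $X^C=w$, the pair $(X^A,X^B)$ has a product law $\mu_w\otimes\mu'_w$. The density of $(X^C,Y)$ with respect to $\pi\otimes\nu$ is
\[
\bar f(y\mid w)=\iint f(y\mid w+u+v)\,\mu_w(du)\,\mu'_w(dv),
\]
which is positive and almost everywhere finite. Given $(X^C,Y)=(w,y)$, the pair has density $f(y\mid w+u+v)/\bar f(y\mid w)$ with respect to $\mu_w\otimes\mu'_w$.

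By hypothesis, this conditional law is a product for $\pi\otimes\nu$-almost every $(w,y)$. Its density is then almost everywhere a function of $u$ times a function of $v$. Hence
\[
f(y\mid w+u+v)\,f(y\mid w+u'+v')=f(y\mid w+u'+v)\,f(y\mid w+u+v')
\]
almost everywhere for $\Lambda\otimes\nu$, where
\[
\Lambda=\pi(dw)\,\mu_w(du)\,\mu_w(du')\,\mu'_w(dv)\,\mu'_w(dv').
\]
Taking square roots and integrating over $y$ gives, $\Lambda$-almost everywhere,
\begin{equation}\label{eq_ae}
\rho(Q_{w+u+v},Q_{w+u'+v'})=\rho(Q_{w+u'+v},Q_{w+u+v'}).
\end{equation}

The law $\pi$ has full support by Lemma~\ref{l1}. So do $\mu_w$ and $\mu'_w$ for almost every $w$, by non-degeneracy. Thus $\Lambda$ charges every product of nonempty open sets. Moreover, $\rho$ is the $L^2(\nu)$ inner product of square-root densities, and $\|\sqrt f-\sqrt{f'}\|_2^2\le\|f-f'\|_1$. Both sides of \eqref{eq_ae} are therefore continuous, and the identity holds everywhere. This is \eqref{eq_cross}.

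(b) Fix $x,x'\in\cH$, and apply \eqref{eq_cross} with $u=(x'-x)1_{A_m}$ and $v=(x'-x)1_{B_m}$. As $m\to\infty$, we have $x+u+v\to x'$, so the left side tends to $\rho(Q_x,Q_{x'})$. Since $(A_m)$ and $(B_m)$ are balanced, $Q_{x+u}$ and $Q_{x+v}$ have the same limit, so the right side tends to one. Hence $Q_x=Q_{x'}$.
\end{proof}

\begin{lem}\label{l3}
For $m\le\infty$, let $Q_m=\prod_{c=1}^kP_{c,m}(dy_c\mid y_{<c})$. If $P_{c,m}(\cdot\mid y_{<c})\to P_{c,\infty}(\cdot\mid y_{<c})$ for every $c$ and $y_{<c}$, then $Q_m\to Q_\infty$.
\end{lem}

\begin{proof}
Replace the kernels by their limits one at a time, starting with the first. This gives
\[
\|Q_m-Q_\infty\|_\TV\le\sum_{c=1}^k\int\|P_{c,m}(\cdot\mid y_{<c})-P_{c,\infty}(\cdot\mid y_{<c})\|_\TV\,Q_\infty(dy),
\]
which tends to zero by bounded convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
An ancestral set carries a model with the same mechanisms, so we may take $\bS=\bV$. If $i$ is a sink, its conditional law given the other nodes is $P_i(\cdot\mid\bX_{\pa(i)})$, which is Markov.

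Conversely, suppose that $X_i$ is Markov given the other nodes and that $\mathrm{de}(i)\ne\emptyset$. Condition on $\bX_{\nd(i)}=z$, and put $Y=\bX_{\mathrm{de}(i)}$. Then $X_i$ is Markov and non-degenerate by Assumption~\ref{ass1}, and for almost every $z$ it is also Markov given $Y$.

The law $Q_x$ of $Y$ given $X_i=x$ is the product of the mechanisms of the descendants, so it has a positive density. Let $x_m$ be a convergent sequence, or a sequence of the kind in Definition~\ref{def_cum}. By Assumption~\ref{ass2}, each of these mechanisms converges along $x_m$ for all fixed values of its other arguments. Lemma~\ref{l3} shows that $x\mapsto Q_x$ is cumulative. Lemma~\ref{l2}(b) now yields
\begin{equation}\label{eq_contra}
\bX_{\mathrm{de}(i)}\ci X_i\mid\bX_{\nd(i)} .
\end{equation}
Let $c$ be the first descendant of $i$ in a topological ordering. Then $i\in\pa(c)\subseteq\nd(i)\cup\{i\}\subseteq\nd(c)$. So \eqref{eq_contra} contradicts \eqref{eq_min} at node $c$.

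Two models with the same distribution therefore have the same sinks. Removing one sink at a time produces an ordering that is topological for both. In either model, \eqref{eq_min} shows that a predecessor $j$ is a parent of $i$ exactly when $X_i$ and $X_j$ are dependent given the other predecessors. The graphs coincide.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
If $\pa(i)\subseteq\bS$, the conditional law of $X_i$ is $P_i(\cdot\mid\bX_{\pa(i)})$, which is Markov.

Conversely, let $X_i$ be Markov given $\bX_\bS$. Condition on $\bX_\bS=z$, put $Y=\bX_{\nd(i)\setminus\bS}$, and let $\nu$ be the conditional law of $Y$. Regard $f_i$ as a function of $(x,z,y)$. For almost every $z$, the curve $X_i$ is Markov by hypothesis, it is Markov given $Y$ by Assumption~\ref{ass1}, and
\begin{equation}\label{eq_dom}
\int\sup_{\|x\|\le r}f_i(x\mid z,y)\,\nu(dy)<\infty,\qquad r=1,2,\dots.
\end{equation}
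Fix such a $z$. The density of $X_i$ is $\bar f(x)=\int f_i(x\mid z,y)\nu(dy)\in(0,\infty)$, so $X_i$ is non-degenerate by Lemma~\ref{l1}. By Bayes' formula, the law of $Y$ given $X_i=x$ is
\[
Q_x(dy)=f_i(x\mid z,y)\,\nu(dy)/\bar f(x).
\]

Let $x_m$ be a convergent sequence, or a sequence of the kind in Definition~\ref{def_cum}. It is bounded, and by Assumption~\ref{ass3}, $f_i(x_m\mid z,y)$ has a positive finite limit for every $y$. By \eqref{eq_dom}, the convergence also holds in $L^1(\nu)$. The limit has a positive integral, so $Q_{x_m}$ converges, and its limit is $Q_x$ if $x_m\to x$. Thus $x\mapsto Q_x$ is cumulative. Lemma~\ref{l2}(b) gives $X_i\ci\bX_{\nd(i)}\mid\bX_\bS$, and \eqref{eq_min} gives $\pa(i)\subseteq\bS$.

Now start from $\bS=\emptyset$, and repeatedly add an observed node that is Markov given $\bX_\bS$. Suppose that $\bS\subseteq\bO^*$ is ancestral. Then $\bS\subseteq\nd(i)$ for all $i\notin\bS$, so $i$ is eligible exactly when $\pa(i)\subseteq\bS$. The enlarged set is again an ancestral subset of $\bO^*$. If $\bS\ne\bO^*$, the first node of $\bO^*\setminus\bS$ in a topological ordering is eligible. The procedure therefore stops at $\bO^*$ and orders it topologically, and \eqref{eq_min} determines $\bG^*$.

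Finally, $\bO^*$ is ancestral, so the product of the mechanisms outside $\bO^*$ is the conditional law of those nodes given $\bX_{\bO^*}$. The interventional law of $\bX_{\bO\setminus\mathbb I}$ is thus
\[
P(dx_{\bO\setminus\bO^*}\mid x_{\bO^*})\prod_{i\in\bO^*\setminus\mathbb I}P(dx_i\mid x_{\pa(i)}).
\]
All factors are observational conditional laws. By positivity and Fubini's theorem, they determine this law for almost every $x_{\mathbb I}$.
\end{proof}

\section{Proof of Theorem~\ref{th3}}\label{sB}

We first recall why $\mu\mapsto\int\Phi\,d\mu$ is injective on finite signed measures; see also \citet{Ziegel2024}. If the integral vanishes, then $\int e^{\zeta\langle x,y\rangle}e^{-\|x\|^2}\mu(dx)=0$ for all $y$ and all real $\zeta$. This function of $\zeta$ is entire, so it also vanishes at $\zeta=\sqrt{-1}$. The characteristic functional of $e^{-\|x\|^2}\mu(dx)$ is then zero, and $\mu=0$.

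There are two consequences. First,
\[
\mathcal I(U;V\mid Z)=E\|E\{\Phi(U)\mid V,Z\}-E\{\Phi(U)\mid Z\}\|^2
\]
vanishes exactly when $U\ci V\mid Z$. Second, the reproducing kernel Hilbert space of $\kappa$ is dense in $L^2$ of any probability measure. Using operators of finite rank, it follows that $\inf_FL(F)=\mathcal R(U\mid Z)$, where $L(F)=E\|\Phi(U)-F\Phi(Z)\|^2$.

Write $L(F)=1-2\langle F,\Sigma_1\rangle_\HS+\langle F,F\Sigma_2\rangle_\HS$, where $\Sigma_1$ and $\Sigma_2$ are the uncentered cross-moment and second-moment operators of the features. The empirical criterion $\hat L$ has the same form. The map $\Phi$ takes values in the unit sphere and is $\sqrt2$-Lipschitz, so $E\|\hat\Sigma_k-\Sigma_k\|_\HS=O(n^{-1/2}+\delta_n)$ for $k=1,2$.

Comparison with $F=0$ shows that both penalized criteria are minimized in the ball $\|F\|_\HS^2\le1/\gamma$. On this ball,
\[
|\hat L(F)-L(F)|\le2\gamma^{-1/2}\|\hat\Sigma_1-\Sigma_1\|_\HS+\gamma^{-1}\|\hat\Sigma_2-\Sigma_2\|_\HS=o_p(1).
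\]
Also, $\min_F\{L(F)+\gamma\|F\|_\HS^2\}\to\inf_FL(F)$. Hence $\hat{\mathcal R}\to\mathcal R$ and $\hat{\mathcal I}\to\mathcal I$ in probability. Since $|\hat{\mathcal I}|\le1$ and the weights are summable, $\hat\Delta\to\Delta$ in probability.

By Section~\ref{sA}, for ancestral $\bS$ we have $\Delta(i\mid\bS\setminus\{i\})=0$ in case (a) exactly when $i$ has no child in $\bS$. In case (b), we have $\Delta(i\mid\bS)=0$ exactly when $\pa(i)\subseteq\bS$. There are finitely many scores $\Delta(i\mid\bS)$ and $\mathcal I(X_i;X_j\mid\bX_\bT)$. Let $\lambda_0$ be the smallest positive one, or one if all vanish. With probability tending to one, all zero scores are estimated below $\lambda$ and all positive scores above it. On this event, induction and \eqref{eq_min} show that every step of either search is correct. \qed

\section{Proofs of Theorem~\ref{th4} and Corollary~\ref{cor1}}\label{sC}

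\begin{lem}\label{l4}
If covariance matrices satisfy $(1-\delta)\Sigma\preceq\Sigma'\preceq(1+\delta)\Sigma$ with $\delta<1$, then their corresponding partial correlations, when defined, differ by at most $2\delta$.
\end{lem}

\begin{proof}
The quadratic form of a Schur complement is a partial minimum of the original form, so Schur complements inherit the inequalities. We may thus assume that $\Sigma$ is $2\times2$ with unit diagonal. Then $|\Sigma'_{12}-\Sigma_{12}|\le\delta$ and $|(\Sigma'_{11}\Sigma'_{22})^{1/2}-1|\le\delta$. The second bound shows that the correlation of $\Sigma'$ is within $\delta$ of $\Sigma'_{12}$.
\end{proof}

\begin{lem}\label{l5}
Under Assumption~\ref{ass4}, there are $c_0,C_0>0$, depending only on $M$, such that the following hold for $q\ge C_0/\tau$, $i\in\bO$ and $\bT\subseteq\nd(i)\cap\bO$. If $\pa(i)\subseteq\bT$, then $D(i\mid\bT)\le2M\alpha^2$. Otherwise, $D(i\mid\bT)\ge c_0\tau^5$.
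\end{lem}

\begin{proof}
Drop the index $i$, and use the norm and inner product of $L^2(P)$. Let $\bar g(u)$ be the residual of $g(u)$ after affine regression on $\mathbf Z_\bT$. The residual of $X(t)/v(t)$ is
\[
R(t)=e(t)+F(t),\qquad F(t)=\int_0^1r(t\wedge u)\bar g(u)\,du,
\]
and the processes $e$ and $\bar g$ are orthogonal. Projection is a contraction, so $\|\bar g(u)\|\le M$ and $\|\bar g(u)-\bar g(t)\|\le M|u-t|$.

Suppose first that $\pa(i)\subseteq\bT$, so that $\|\bar g(u)\|\le\alpha$. For $\xi=\sum_ka_ke(t_k)$,
\[
\Big\|\sum_ka_kF(t_k)\Big\|=\Big\|\int_0^1\langle\xi,e(u)\rangle\bar g(u)\,du\Big\|\le\sqrt M\alpha\|\xi\| .
\]
The covariance of $R$ thus lies between that of $e$ and $1+M\alpha^2$ times it. The process $e$ has orthogonal increments, so its partial correlations in the definition of $D$ vanish. Lemma~\ref{l4} gives the first claim, which is trivial if $M\alpha^2\ge1$.

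Suppose now that $\bT$ misses a parent. By Assumption~\ref{ass4}(c), there is a $t_0$ such that $\zeta=\bar g(t_0)$ has norm at least $\tau$. Put $\tau_0=\tau(1+M^3)^{-1/2}$. If $C_0$ is large enough, we can choose a multiple $w$ of $1/q$ with
\[
\tau_0/(48M)\le w\le\tau_0/(24M).
\]
Choose a multiple $t$ of $w$ in $[3w,1-2w]$ with $|t-t_0|\le3w$. Then
\begin{equation}\label{eq_near}
\|\bar g(u)-\zeta\|\le5Mw\le\tau_0/4,\qquad|u-t|\le2w .
\end{equation}

For $a\in\{t-w,t+w\}$, define $\omega\in(0,1)$ by $r(a)=\omega r(a-w)+(1-\omega)r(a+w)$. Define the second difference
\[
\partial_aR=R(a)-\omega R(a-w)-(1-\omega)R(a+w),
\]
and put $\phi_a(u)=\langle\partial_ae,e(u)\rangle$. Direct calculation gives
\[
\phi_a(u)=\begin{cases}\omega\{r(u)-r(a-w)\},&a-w\le u\le a,\\(1-\omega)\{r(a+w)-r(u)\},&a\le u\le a+w,\\0,&\text{otherwise}.\end{cases}
\]
In particular, $\phi_a\ge0$, $\int\phi_a\ge w^2/(2M)$ and $\partial_aF=\int\phi_a\bar g$.

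Write $\partial_{t\pm w}R/\int\phi_{t\pm w}=e_\pm+F_\pm$, according to $R=e+F$. The supports of $\phi_{t\pm w}$ show that $e_-$, $e_+$ and $e(t)$ are mutually orthogonal. Hence $e_\pm$ are also orthogonal to $R(t)$. The variables $F_\pm$ are averages of $\bar g$, so $\|F_\pm-\zeta\|\le\tau_0/4$ by \eqref{eq_near}.

Let $\Pi$ be the projection onto the orthogonal complement of $R(t)$. We have $\langle\zeta,R(t)\rangle=\langle\zeta,F(t)\rangle$ and $\|F(t)\|\le Mr(t)$. Therefore
\[
\|\Pi\zeta\|^2\ge\|\zeta\|^2\,\frac{r(t)}{r(t)+\|F(t)\|^2}\ge\tau_0^2,
\]
and consequently
\[
\langle\Pi(e_-+F_-),\Pi(e_++F_+)\rangle=\langle\Pi F_-,\Pi F_+\rangle\ge\Big(1-\frac12-\frac1{16}\Big)\|\Pi\zeta\|^2\ge\frac7{16}\tau_0^2 .
\]
The left side is a linear combination of the four partial covariances $\langle\Pi R(t-kw),\Pi R(t+lw)\rangle$, $k,l\in\{1,2\}$. Its coefficients are at most $(2M/w^2)^2$ in modulus. For $|u-t|\le2w$,
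\[
\|\Pi R(u)\|^2\le\|R(u)-R(t)\|^2\le2Mw+(2M^2w)^2\le6M^4w .
\]
Thus $7\tau_0^2/16\le96M^6w^{-3}D(i\mid\bT)$. Since $w\ge\tau_0/(48M)$, the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th4}]
Take $\lambda=c_0\tau^5/2$, and take $C$ so large that $2M\alpha^2\le\lambda/2$. Consider the event that $|\hat D-D|\le\lambda/2$ for all $i\in\bO$ and all $\bT\subseteq\nd(i)\cap\bO$ with $|\bT|\le s$. On this event, Lemma~\ref{l5} shows that $\hat D(i\mid\bT)\le\lambda$ exactly when $\pa(i)\subseteq\bT$. Each selected pair then has $\bT=\pa(i)$, and the induction in the proof of Theorem~\ref{th2} shows that the output is $(\bO^*,\bG^*)$.

To bound the probability, we use Theorem~4.6.1 of \citet{Vershynin2018}. It concerns $n$ independent, centered, isotropic vectors in $\mathbb R^k$ with bounded sub-Gaussian norm. For $k+x\le n$, their second-moment matrix is within $C'\sqrt{(k+x)/n}$ of the identity in operator norm, with probability at least $1-2e^{-x}$. Here $C'$ depends only on the sub-Gaussian norm.

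Fix $i$, $\bT$ and three grid points. Center the vector formed by the three values and $\mathbf Z_\bT$, and whiten it on the range of its covariance. Append the constant $1$, and multiply by an independent random sign. The result satisfies the hypotheses above with $k\le sd+4$, and the sign does not affect its second-moment matrix. By Lemma~\ref{l4}, the sample partial correlation is within $2C'\sqrt{(sd+4+x)/n}$ of its population value. There are at most $p^{s+1}q^3$ choices, so $x=\log(2p^{s+1}q^3/\eta)$ gives the first claim.

In the Gaussian case, regress the three values on $(1,\mathbf Z_\bT)$. The residual scatter matrix is Wishart with at least $n-1-sd$ degrees of freedom, and its scale matrix is the population residual covariance. The same bound then applies with $k=3$ and $n-1-sd$ in place of $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
(a) Let $Z_j$ be the vector of grid values, so that $d=q$. Assumption~\ref{ass4}(e) holds by Gaussianity. Since $E|X_j(t)-X_j(u)|^2\le2M^4|t-u|$, replacing each parent by its step-function interpolant gives (d) with $\alpha^2=2s^2M^6/q$. Apply the Gaussian case of Theorem~\ref{th4} with $q$ of order $\tau^{-5}$.

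(b) Let $K$ be the covariance operator of Brownian motion. Put $g_0(t)=\tau\sin\{2\pi(t-1/2)/\tau\}$ on $[1/2,1/2+\tau]$, and $g_0=0$ elsewhere. Then
\[
\theta^2:=\langle g_0,Kg_0\rangle=\int_0^1\Big(\int_t^1g_0\Big)^2dt=\frac{3\tau^5}{8\pi^2}.
\]
Write $\xi_k=\langle g_0,X_k\rangle/\theta$. For independent Brownian motions $W_1,W_2$, consider the pair $X_1=W_1$ and $X_2=\xi_1Kg_0+W_2$. Here $g_2(t)=g_0(t)\xi_1$, where $\xi_1$ is standard normal, $\max|g_0|=\tau$, and $g_0$ is $2\pi$-Lipschitz. Also, $\|\beta_{21}(t,\cdot)\|^2\le\tau^2\|g_0\|^2/\theta^2=4\pi^2/3$. So the pair and its mirror image satisfy the conditions of the class.

With respect to two independent Brownian motions, their log-densities are $\theta\xi_1\xi_2-\theta^2\xi_1^2/2$ and $\theta\xi_1\xi_2-\theta^2\xi_2^2/2$. Under the first law, $E\xi_2^2=1+\theta^2$. The Kullback--Leibler divergence is therefore $\theta^4/2$, in either direction by symmetry.

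Take $J=\lfloor p/2\rfloor\ge8$ independent pairs, and an isolated Brownian motion if $p$ is odd. Let the $k$th model reverse only the $k$th pair. These $J$ models have distinct DAGs and pairwise divergences $\theta^4$. By Fano's inequality, the largest error probability is at least $1-(n\theta^4+\log2)/\log J$. This is at least $1/2$ when $n\theta^4\le(\log J)/6$.
\end{proof}

\section{Proofs of the Propositions}\label{sD}

\begin{proof}[Proof of Proposition~\ref{pr_ex}]
In (a), the state $(X,\dots,X^{(k-1)})$ is a continuous Markov process in the usual sense. In (b), so is $X$ itself. The restriction $X^C$ determines the state at the endpoints of the components of $A\cup B$. Given these states, the pieces of the path between consecutive endpoints are independent. Hence $X^A\ci X^B\mid X^C$.

For non-degeneracy, it suffices that the law be equivalent to its translates by a countable dense subset of $L^2(A\cup B)$. Indeed, such translations fix $X^C$, so almost every conditional law is equivalent to its translates. Its support is nonempty, closed and invariant under a dense set of translations, and hence is the whole space.

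For the Brownian bridge, and for (a) with $b=0$, the Cameron--Martin theorem allows all translations in $C_c^\infty(0,1)$. A drift of linear growth gives an equivalent law by Girsanov's theorem \citep[Section~3.5]{Karatzas1991}. The other process in (b) is $v(t)W\{r(t)\}$. It allows the translations $v\cdot(h\circ r)$ with $h$ smooth and compactly supported in the interior of $r(A\cup B)$, and these are dense.

In (c), the density is a product of functions of $x^A$, $x^B$ and $x^C$, so the conditional independence is preserved. Lemma~\ref{l1} gives non-degeneracy.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr_long}]
In the proof of Theorem~\ref{th1}, only the use of Lemma~\ref{l2}(b) needs to be replaced. Write $T=T_i$, and fix a window pair at distance greater than $\ell$. By Lemma~\ref{l3}, $x\mapsto Q_x$ is continuous for the seminorm $\|Tx\|$. By Lemma~\ref{l2}(a), it satisfies \eqref{eq_cross}.

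If $y$ is orthogonal to $T\{L^2(A)\}$, then $T^*y$ vanishes on $A$. So $T^*y=0$, and $y$ is orthogonal to the range of $T$. Thus $T\{L^2(A)\}$ is dense in that range, and so is $T\{L^2(B)\}$.

Given $x,x'$, choose $u_m\in L^2(A)$ and $v_m\in L^2(B)$ such that $Tu_m$ and $Tv_m$ tend to $T(x'-x)/2$. Passing to the limit in \eqref{eq_cross} gives
\[
\rho(Q_x,Q_{x'})=\rho(Q_{(x+x')/2},Q_{(x+x')/2})=1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr_sharp}]
In each case we give a model $X_1\to X_2$ with an exchangeable law. Its mirror image then has the same law and the opposite edge.

(a) Let $K$ be a Markov covariance, choose $\psi\in\cH$ with $\langle\psi,K\psi\rangle=1$, and put $\phi=K\psi$. For $a>0$, let
\begin{equation}\label{eq_conf}
X_k=a\xi\phi+\epsilon_k,\qquad k=1,2,
\end{equation}
where $\xi\sim\mathcal N(0,1)$ and $\epsilon_1,\epsilon_2\sim\mathcal N(0,K)$ are independent. Put $b=a^2/(1+a^2)$. By Gaussian conditioning, the same law is generated by
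\begin{equation}\label{eq_dir}
X_1=a\xi_1\phi+\epsilon_1,\qquad X_2=b\langle\psi,X_1\rangle\phi+\sqrt b\,\xi_2\phi+\epsilon_2,
\end{equation}
with independent standard normal $\xi_1,\xi_2$. Absorb the terms in $\xi_1,\xi_2$ into the errors. Their covariances become $K+a^2\phi\otimes\phi$ and $K+b\,\phi\otimes\phi$, and $a$ is arbitrarily small. The mechanisms are cumulative and equivalent to $\mathcal N(0,K)$, hence non-degenerate.

If instead $\xi,\xi_1,\xi_2$ are treated as hidden nodes, then \eqref{eq_conf}, \eqref{eq_dir} and the mirror image of \eqref{eq_dir} all fall under Example~\ref{ex3}. This proves the last claim of the proposition.

(b) Let $X_1,X_2$ be constant curves whose levels are standard normal and jointly Gaussian with correlation $1/2$. The mechanisms are trivially Markov. The second is a continuous function of $\int x_1$, so it is cumulative.

(c) Use the basis $\sqrt2\sin(k\pi t)$, and put $a_k=k^2\pi^2$. Let $X_1$ be a Brownian bridge, whose coefficients are independent with variances $1/a_k$. Let $\epsilon_2$ have independent centered Gaussian coefficients with variances $1/(a_k+1)$. Its law is that of the bridge tilted by $\exp(-\|x\|^2/2)$, so Assumption~\ref{ass1} holds by Proposition~\ref{pr_ex}.

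Put $X_2=HX_1+\epsilon_2$, where $H$ multiplies the $k$th coefficient by $(a_k+1)^{-1/2}$. The operator $H$ is an isometry onto the Cameron--Martin space of $\epsilon_2$. The mechanism therefore has a positive density and is continuous. The $k$th coefficient of $X_2$ has variance
\[
\frac1{a_k(a_k+1)}+\frac1{a_k+1}=\frac1{a_k}.
\]
The coefficient pairs are independent over $k$, so the law is exchangeable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr_cov}]
Let $G$ be the covariance operator of $g_i-E(g_i\mid\bX_\bS)$, where $g_i=g_i(\bX_{\pa(i)})$. Then $\Gamma_{X_iX_i\mid\bX_\bS}=K_i+K_iGK_i$, and $G=0$ exactly when $\pa(i)\subseteq\bS$. It remains to show that this operator is not a Markov covariance when $G\ne0$.

Take a hidden node $\tilde g\sim\mathcal N(0,G)$ and an observed node $\tilde X=K_i\tilde g+\tilde\epsilon$, with $\tilde\epsilon\sim\mathcal N(0,K_i)$ independent of $\tilde g$. The operator $K_i$ is injective by Lemma~\ref{l1}, so the edge is not idle. By Fernique's theorem and Example~\ref{ex3}, Theorem~\ref{th2} applies. With $\bS=\emptyset$, it shows that $\tilde X\sim\mathcal N(0,K_i+K_iGK_i)$ is not Markov.
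\end{proof}

\end{document}
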